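# An Efficient Approximation Scheme for Correlation Clustering and Two-edge-connected Augmentation in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Correlation clustering* asks for a partition of the vertices of a graph with weighted + and − edges that minimizes the weight of the edges it contradicts.

*Two-edge-connected augmentation* asks for a cheapest set of edges that, together with a given edge set $R$, puts every edge of $R$ on a cycle.

Klein, Mathieu, and Zhou gave polynomial-time approximation schemes for both problems in planar graphs, with an exponent that grows with $1/\epsilon$. We make the exponent an absolute constant. For planar graphs with non-negative weights, both problems have a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{2^{O(1/\epsilon^2)}}\cdot n^{O(1)}$.

**Keywords and phrases** correlation clustering; two-edge-connected augmentation; efficient polynomial-time approximation scheme; planar graphs

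## 1 Introduction

### 1.1 Correlation Clustering

An instance of correlation clustering [4] is a graph in which each edge has a sign and a non-negative weight. A partition of the vertices *disagrees* with a positive edge if it separates the two endpoints, and with a negative edge if it keeps them together. We want to minimize the weight of the disagreements. Planar instances arise in image segmentation [18], and they are NP-hard [2].

Klein, Mathieu, and Zhou [14] gave a polynomial-time approximation scheme (PTAS) for planar graphs. Their dynamic program enumerates sets of $O(1/\epsilon^7)$ vertices, which leads to a running time of $n^{O(1/\epsilon^7)}$. A scheme is *efficient* (an EPTAS) if it runs in time $f(\epsilon)\,n^{O(1)}$, where the exponent does not depend on $\epsilon$. We give such a scheme. Throughout, $n$ is the size of the input.

**Theorem 1.** *There is a deterministic algorithm that, given $0<\epsilon\le1$ and a planar instance of correlation clustering with non-negative weights, computes a $(1+\epsilon)$-approximate partition in time $2^{2^{O(1/\epsilon^2)}}n^{O(1)}$.*

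In particular, the ratio $1+O(1/\sqrt{\log\log n})$ is achievable in polynomial time. We do not know whether the dependence on $1/\epsilon$ can be made singly exponential.

**Related work**

Demaine, Emanuel, Fiat, and Immorlica [9] related the weighted problem to multicut. They obtained a logarithmic ratio in general graphs and a constant ratio in graphs excluding a fixed minor. To our knowledge, no EPTAS was known for weighted planar graphs, and [14] is the closest earlier result.

### 1.2 Two-edge-connected Augmentation

Here the input is a graph $G$ with non-negative edge-weights and a set $R$ of its edges. We look for a minimum-weight set $S$ of further edges such that no edge of $R$ is a bridge of $R\cup S$. When $R$ is a spanning tree, this is weighted tree augmentation. The PTAS of [14] is in fact designed for this problem, and so is our scheme.

**Theorem 2.** *There is a deterministic algorithm that, given $0<\epsilon\le1$ and a feasible instance $(G,R)$ of two-edge-connected augmentation with $G$ planar and non-negative weights, computes a $(1+\epsilon)$-approximate augmentation in time $2^{2^{O(1/\epsilon^2)}}n^{O(1)}$.*

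**Related work**

Jain's algorithm [11] gives a 2-approximation in all graphs. In planar graphs, efficient schemes are known for Steiner tree [8], and for two-edge-connected Steiner subgraph when edges may be duplicated [7]. They rely on a near-optimal solution that crosses each face boundary of a light subgraph only a few times. As observed in [14], the known construction does not appear to give this property for augmentation.

More recently, Neuwohner, Traub, and Zenklusen [16] gave PTASs for smallest $k$-connected spanning subgraphs and for connectivity augmentation with constant connectivity in planar graphs. Le [15] embedded planar metrics into graphs of treewidth $O(\log n/\epsilon)$. This yields randomized PTASs for many connectivity problems, but a dynamic program exponential in that treewidth again has $1/\epsilon$ in the exponent of $n$.

## 2 Techniques and Notations

We keep the outer structure of [14]: planar duality, prize-collecting clustering [5], a light skeleton, layering [3, 13], and dynamic programming. The new part is the computation of a small family of *candidate links* that suffices for a near-optimal solution.

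Graphs may have parallel edges, and loops are discarded. We write $w(H)$ for the weight of a subgraph $H$, and we give the edges of $R$ weight zero. A *solution* for $(G,R)$ is a subgraph that contains $R$ and has no bridge in $R$. The minimum weight of a solution is $\mathrm{OPT}(G,R)$, or simply $\mathrm{OPT}$. The symbol $f(\epsilon)$ stands for a bound of the form $2^{2^{O(1/\epsilon^2)}}$. Logarithms are to base 2.

Two vertices are *safely connected* in a graph if they are connected and remain so after the deletion of any one edge of $R$. This is an equivalence relation, and any two vertices on a common cycle satisfy it.

## 3 Theorem 2 Implies Theorem 1

**Theorem 3** ([14]). *Planar correlation clustering reduces in polynomial time to planar two-edge-connected augmentation, with no loss in the approximation ratio.*

**Proof.** We may assume that the graph is connected. Subdivide each negative edge into a positive edge of the same weight and a *demand edge*. Call a set $S$ of positive edges a *multicut* if no demand edge has its ends joined by a path of positive edges outside $S$.

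The disagreements of a partition give a multicut of the same weight, where a negative edge is represented by its positive half. Conversely, given a multicut $S$, the components of the remaining positive edges form a partition whose disagreements weigh at most $w(S)$.

Let $R$ be the set of demand edges, and identify edges with their duals. The set $S$ fails to separate the ends of $e\in R$ exactly when some cycle meets $R\cup S$ only in $e$. Cycles are the minimal cuts of the dual. So this happens exactly when $e$ is a bridge of $R\cup S$ in the dual. ∎

The last paragraph also shows that Theorem 2 gives an EPTAS for weighted multicut when the supply and demand edges together form a planar graph.

## 4 Reduction to Instances with a Connected Solution

Sections 5–10 prove the following theorem.

**Theorem 4** (Augmentation Theorem). *Given a planar instance $(G,R)$ and a connected solution $T$, one can compute in time $f(\epsilon)n^{O(1)}$ a solution of weight at most $(1+\epsilon)^3\,\mathrm{OPT}+36\epsilon^2w(T)$.*

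We deduce Theorem 2 from it as in [14], using prize-collecting clustering.

**Lemma 5** (Bateni, Hajiaghayi, and Marx [5, Section 3]). *Given a graph with non-negative edge-weights and vertex potentials $\phi\ge 0$, one can compute in polynomial time a forest $F$ with $w(F)\le2\sum_v\phi_v$ and the following property. For every subgraph $H$ there is a vertex set $Q$ with $\sum_{v\in Q}\phi_v\le w(H)$, such that any two vertices outside $Q$ that are connected in $H$ are connected in $F$.*

**Proof of Theorem 2.** Compute a solution $H_0$ of weight at most $2\,\mathrm{OPT}$ with Jain's algorithm [11], requiring two edge-disjoint paths between the ends of each edge of $R$. Contract each component of $H_0$ to a vertex whose potential is the weight of the component divided by $\epsilon$. Other vertices have potential zero. Apply Lemma 5 to obtain $F$.

Let $T_1,T_2,\dots$ be the components of $H_0\cup F$ that contain edges of $R$, and let $R_i=R\cap T_i$. Then $T_i$ is a connected solution for $(G,R_i)$, where the edges of $R\setminus R_i$ are ordinary edges of weight zero. Moreover, $\sum_iw(T_i)\le(2+4/\epsilon)\mathrm{OPT}$.

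Let $H$ be an optimal solution, and take the set $Q$ for its image in the contracted graph. Call the components of $H_0$ that correspond to $Q$ *exceptional*. They weigh at most $\epsilon\,\mathrm{OPT}$ in total. Assign a component of $H$ to $i$ if it contains an edge of $R_i$ outside the exceptional components. By Lemma 5, no component is assigned twice. The components assigned to $i$, together with the exceptional components in $T_i$, form a solution for $(G,R_i)$. Hence
$$\sum_i\mathrm{OPT}(G,R_i)\le(1+\epsilon)\mathrm{OPT}.$$

Apply Theorem 4 to each $(G,R_i)$ and $T_i$, and return the union of the results. This is a solution for $(G,R)$ of weight at most
$$\bigl((1+\epsilon)^4+36\epsilon^2(2+4/\epsilon)\bigr)\mathrm{OPT}=(1+O(\epsilon))\mathrm{OPT}.$$
Dividing $\epsilon$ by a constant completes the proof. ∎

## 5 Techniques for Proving the Augmentation Theorem

### 5.1 A Forest of Dependencies

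The usual route to an efficient scheme is to move the solution to a few prescribed portals. Here even a move of length zero can destroy feasibility. Suppose that one part of the solution covers a prefix of a path in $R$, and another part covers the remaining suffix. Sliding either attachment point along the path may expose a bridge. This is the kind of position that the algorithm of [14] has to enumerate.

Our main observation is that two attachment points constrain each other only if the parts that own them are disconnected once the path is removed. As a result, the constraints form a *forest* (Lemma 13). We cut this forest into trees of constant size at small cost. Each tree has a coarse description, called a *template*, that omits the exact attachment points. The best attachment points for a template can be found in advance, independently of the rest of the solution.

### 5.2 Outline of the Algorithm

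1. Extend $T$ to a light skeleton $K$ in which no path through a face is much shorter than the route along the face boundary (Section 6).
2. Cut $K$ into parts, each of which has a recursive decomposition by small edge cuts (Section 10).
3. In each part, solve all templates and collect the resulting links (Sections 7 and 8).
4. Select among these links by dynamic programming (Section 9).

For fixed $\epsilon$, the last step chooses at each cut a constant number of links out of polylogarithmically many. This is efficient because, for every positive integer $M$,
$$(\log n)^M\le 2^M(\ln n)^M\le 2^M M!\cdot n. \tag{1}$$

## 6 A Skeleton with Tight Faces

Let $G$ be a simple plane graph of maximum degree at most three, and let $K$ be a 2-connected subgraph. Every face of $K$ is bounded by a cycle, whose weight is its *perimeter*. A *chord* of a face is a path of $G$ with distinct ends on this cycle that otherwise lies inside the face. Its ends divide the cycle into two *arcs*. Adding a chord to $K$ splits the face in two and preserves 2-connectivity.

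Set $\gamma=120$ and $\Lambda=6\gamma+3$. A face is *tight* if each of its chords $P$ has an arc of weight at most $\Lambda w(P)$.

**Lemma 6** (Skeleton Lemma). *Every 2-connected subgraph $K_0$ of $G$ can be extended in polynomial time to a 2-connected subgraph $K$ such that all faces of $K$ are tight and $w(K)\le9w(K_0)$.*

Steps 1 and 2 below adapt Klein's strips and columns [12], and Step 3 resembles expander trimming [17]. Dumitrescu and Tóth [10] proved a related statement for Euclidean point sets.

**Proof.** Initially all faces are *raw*. We show how to process a raw face of perimeter $\pi$. We add chords of total weight at most $2\pi$, so that the resulting faces are tight except for new raw faces of total perimeter at most $\pi/2$.

The initial perimeters sum to $2w(K_0)$, so repeating this adds weight at most $8w(K_0)$. Each chord is found by shortest-path computations and contributes a new edge, so the process takes polynomial time.

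**Step 1: Cutting off strips.** Call a boundary path $N$ of the current face *loose* if its ends are joined by a chord of weight less than $w(N)/2$. While a loose path exists, take an inclusion-minimal one $N$, and add a shortest chord $S$ between its ends. The face bounded by $N\cup S$ is a *strip*, and the ends of $N$ are its *tips*. Continue with the other face. The last remaining face is tight.

Each step decreases the current perimeter by $w(N)-w(S)$, which exceeds both $w(S)$ and $(w(N)+w(S))/3$. So the added chords weigh at most $\pi$, and the strips have total perimeter at most $3\pi$. The choice of $S$ and $N$ gives the following property of every chord $P$ of a strip.

(∗) If both ends of $P$ are on $S$, then the subpath of $S$ between them weighs at most $w(P)$. If both are on $N$ and at least one is not a tip, then the subpath of $N$ between them weighs at most $2w(P)$.

**Step 2: Cutting strips into panels.** Name the tips of a strip west and east. A *rung* is a chord from an inner vertex of $N$ to an inner vertex of $S$. The current face is the part of the strip that contains the east tip. For a rung $Q$ of this face, let $t(Q)$ be the weight of the edges of $N\cup S$ on its western arc. While some rung has $t(Q)>\gamma w(Q)$, add such a rung with $t(Q)$ minimum. The resulting faces are *panels*. Over all strips, the added rungs weigh at most $3\pi/\gamma$.

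A *measure* on a face is a function $\nu$ on its boundary edges with $0\le\nu\le w$. Its *deficit* is the perimeter minus the total measure. It is *linked* if each chord $P$ has an arc of measure at most $\gamma w(P)$. To *shave* an amount from one end of a path is to decrease $\nu$ on successive edges from that end, until the amount has been removed or no measure is left on the path.

A panel is bounded by subpaths $N'\subseteq N$ and $S'\subseteq S$, and by at most two rungs. These rungs are disjoint by the degree bound. Put $\nu=w$ on $N'\cup S'$ and $\nu=0$ on the rungs. For each bounding rung $Q$, shave $2w(Q)$ from each of $N'$ and $S'$, starting at $Q$. Every rung borders two panels, so the deficits sum to at most $2\cdot5\cdot3\pi/\gamma=\pi/4$.

We check that $\nu$ is linked. Let $P$ be a chord of the panel.

- If both ends of $P$ lie on one bounding rung, then it has an arc of measure zero.
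- Otherwise, suppose that one end is an inner vertex of a bounding rung $Q$. If the other end is on $N'$, or is an inner vertex of the second rung $Q'$, extend $P$ along the rung or rungs to $N$. By (∗), the subpath of $N'$ between the new ends weighs at most $2(w(P)+w(Q)+w(Q'))$, where the last term occurs only if $Q'$ is used. After shaving, its measure is at most $2w(P)$. Together with parts of the rungs, it forms an arc of $P$. If the other end is on $S'$, argue in the same way with $S$.
- If both ends lie on $S'$, or both lie on $N'$, then (∗) applies directly. A chord between the two tips counts as having both ends on $S'$.
- In the remaining case, $P$ is a rung. Consider $t(P)$ in the current face from which this panel was formed. If $t(P)\le\gamma w(P)$, take the western arc. Otherwise the panel has an eastern rung $Q$, and $t(Q)\le t(P)$ by the choice of $Q$. The eastern arc of $P$ in the panel then has measure zero.

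**Step 3: Trimming panels.** Suppose that a face with a linked measure $\nu$ is not tight. Take a chord $P$ both of whose arcs weigh more than $\Lambda w(P)$. Name the arcs $A$ and $A'$ so that $\nu(A)\le\gamma w(P)$. Add $P$, and declare the face bounded by $A\cup P$ raw. Continue with the face bounded by $A'\cup P$, after setting $\nu=0$ on $P$ and shaving $\gamma w(P)$ from each end of $A'$.

The new measure is linked. This is immediate for chords with both ends on $P$ or both ends on $A'$. Any other chord $P'$ joins an inner vertex of $P$ to an inner vertex $z$ of $A'$. Extend it along $P$ to a chord of the old face. That chord had an arc of measure at most $\gamma(w(P')+w(P))$, and this arc contains a subpath of $A'$ from $z$ to an end of $P$. After shaving, the subpath has measure at most $\gamma w(P')$. Together with part of $P$, it forms an arc of $P'$.

The deficit decreases by at least
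$$w(A)-(3\gamma+1)w(P)\ \ge\ \tfrac12\bigl(w(A)+w(P)\bigr).$$
Trim each panel until it is tight. Deficits are non-negative, so the new raw faces have total perimeter at most $\pi/2$. This also bounds the weight of the chords added in this step. The three steps together add at most $\pi+\pi/40+\pi/2\le2\pi$. ∎

## 7 Structure Theorem

### 7.1 Slabs

For $X\subseteq V(K)$, let $\delta(X)$ be the set of edges of $K$ with exactly one end in $X$.

**Definition 7** (hierarchy, slab). A *hierarchy* of $K$ of width $b$ is a binary tree of vertex sets, called *clusters*. The root is $V(K)$, the leaves are singletons, and each non-leaf cluster is the disjoint union of its two children. Each cluster $X$ induces a connected subgraph of $K$ and satisfies $|\delta(X)|\le b$.

A *slab* consists of:

- an instance $(G,R)$, where $G$ is a simple plane graph of maximum degree at most three;
- a 2-connected subgraph $K\supseteq R$ whose faces are all tight;
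- a hierarchy of $K$ of width $b=O(1/\epsilon^2)$ with $O(\log n)$ levels.

### 7.2 Links and Plans

Let $\rho(u,v)$ be the minimum weight of a subgraph of $G$ in which $u$ and $v$ are safely connected. This function satisfies the triangle inequality. Adjiashvili [1] showed how to compute it in polynomial time. Give each pair of vertices the smaller of two lengths: that of a shortest path in $G-R$, and that of a cheapest pair of edge-disjoint paths in $G$. Then $\rho$ is the shortest-path metric of these lengths. Indeed, in a subgraph that safely connects $u$ and $v$, the bridges separating them are outside $R$, and Menger's theorem gives two edge-disjoint paths across each of the pieces delimited by these bridges.

Set $k=2^{\lceil1/\epsilon\rceil}$. A *link* is a set $L$ of at least two and at most $k$ vertices of $K$. Its *cost* $c(L)$ is the minimum length of a Steiner tree for $L$ in the metric $(V(G),\rho)$. Thus some subgraph of weight at most $c(L)$ safely connects $L$. A link *crosses* a cluster if it has vertices both inside and outside the cluster.

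A *plan* consists of an edge set $Y$ with $R\subseteq Y\subseteq E(K)$ and a collection $\mathcal L$ of links. Its cost is $w(Y)+\sum_{L\in\mathcal L}c(L)$. Its *graph* is obtained from $Y$ by adding, for each link, a new center vertex adjacent to the vertices of the link. The plan is *feasible* if no edge of $R$ is a bridge of this graph.

Replacing each link by a subgraph that safely connects it turns a feasible plan into a solution, of weight at most the cost of the plan. Repeated copies of a link can always be dropped.

### 7.3 Theorem Statement

**Theorem 8** (Structure Theorem). *Given a slab with $w(K)>0$, one can compute in time $f(\epsilon)n^{O(1)}$ a family $\mathcal C$ of links, their costs, and an integer $q=O(1/\epsilon^3)$ such that:*

1. *Each cluster is crossed by at most $(\log n)^{2^{O(1/\epsilon^2)}}$ links of $\mathcal C$.*
2. *Some feasible plan uses only links of $\mathcal C$, costs at most $(1+\epsilon)^3\mathrm{OPT}+\epsilon^2w(K)$, and has at most $q$ links crossing each cluster.*

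### 7.4 Proof Sketch

We first turn an optimal solution into a plan whose links overlap little along face boundaries. Around each vertex of each link, we buy all the edges of a small cluster. The clusters are chosen so that their total weight is negligible, yet each link passes only polylogarithmically many clusters of the size chosen for it. This limits the number of templates.

A bought cluster splits into a few *chains*, and the bridges of a chain are linearly ordered. Links may slide along the chains, provided that we fill the gaps that open between certain pairs of attachment points. These pairs form the forest described in Section 5.1.

## 8 Complete Proof of Structure Theorem

Let $W=w(K)$. Choose an integer $h=O(\log n)$ that is at least $\log(3n)$ and at least the number of levels of the hierarchy. Set
$$\kappa=\lceil2\Lambda/\epsilon\rceil,\qquad p=4\kappa,\qquad q=44bp,$$
$$\lambda=\lceil(4\Lambda+2)/\epsilon\rceil,\qquad s=k^\lambda,\qquad D=\lceil246\,k\,(pbh/\epsilon)^2\rceil.$$
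Note that $sk=2^{O(1/\epsilon^2)}$.

### 8.1 Construction of the Candidates

**Chains.** Let $X$ be a cluster. Call the two-edge-connected components of $K[X]$, including single vertices, *beads*. The beads and the bridges of $K[X]$ form a tree. Since $K$ has no bridge, each leaf of this tree is incident to an edge of $\delta(X)$. So there are at most $b$ leaves, and at most $3b$ bridges are incident to beads of degree three or more. Let $Z(X)$ consist of these bridges and $\delta(X)$. Then $|Z(X)|\le4b$.

The components of $K[X]-Z(X)$ are the *chains* of $X$. The vertices of $X$ incident to $Z(X)$ are its *ports*. There are at most $4b$ chains and $8b$ ports. A chain is an induced subgraph of $K$, and every edge of $K$ that leaves it belongs to $Z(X)$.

The beads of a chain form a path. Fix a numbering $0,1,2,\dots$ along this path, and let $\mathrm{pos}(v)$ be the number of the bead containing $v$. The bridge $e_j$ joins positions $j-1$ and $j$. If the chain has a bridge, then its first and last beads contain ports, again because $K$ has no bridge. For vertices $x,y$ of the chain, define the *gap cost*
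$$g(x,y)=\begin{cases}\rho(x,y)&\text{if }\mathrm{pos}(x)<\mathrm{pos}(y),\\0&\text{otherwise.}\end{cases}$$

**Scales.** Give each vertex of $K$ a *mass* equal to $W/n$ plus the weight of its incident edges in $K$. The total mass is at most $3W$. For $0\le i\le h$, let $\tau_i=2^iW/n$. Let $\mathcal P_i$ be the partition of $V(K)$ into the maximal clusters that are singletons or have mass at most $\tau_i$. Let $E_i$ be the set of edges of $K$ between different parts of $\mathcal P_i$. Then $\mathcal P_0$ consists of singletons, and $E_h=\emptyset$.

An edge of $E_i$ joins the two children of a cluster of mass greater than $\tau_i$. Each level has at most $3W/\tau_i$ such clusters. Therefore
$$|E_i|\le3bhW/\tau_i. \tag{2}$$

**Neighbors.** A path along the boundary of a face of $K$ is *$i$-short* if it has at most $D$ edges of $E_i$. For an edge $e$ of $K$, let $\mathrm{Near}(e)$ be the set of clusters $X$ with the following property: for some $i$, an $i$-short path through $e$ meets a part of $\mathcal P_i$ that is contained in $X$.

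The edge $e$ lies on two faces. For each face and each $i$, the $i$-short paths through $e$ together meet $O(D)$ parts, and each part lies in at most $h$ clusters. Hence $|\mathrm{Near}(e)|=O(Dh^2)$.

Two clusters $X,X'$ are *neighbors* if they are equal, or if there are $e\in Z(X)$ and $e'\in Z(X')$ with $X'\in\mathrm{Near}(e)$ and $X\in\mathrm{Near}(e')$. Each cluster has at most $\Delta=O(bDh^2)$ neighbors.

**Definition 9** (template). A *template* consists of the following.

- At most $s$ *nodes*, each owning between 2 and $k$ *pins*.
- For each pin, a label $(X,C)$, where $X$ is a cluster and $C$ is a chain of $X$. The clusters labelling the pins of any one node are pairwise neighbors.
- A set of ordered pairs called *joints*. A joint consists either of two pins with the same label, or of a pin labelled $(X,C)$ and a port of $X$ in $C$, in either order. Each pin is in at most one joint, and the joints between two pins form a tree on the nodes.

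A *placement* puts each pin at a vertex of its chain. Its cost is the sum of $c$ over the vertex sets of the nodes, plus the sum of $g$ over the joints. A one-element set has cost zero.

Fix one optimal placement for every template. The family $\mathcal C$ consists of the vertex sets of all nodes and joints in these placements, together with all pairs of ports of a common cluster. One-element sets are omitted.

### 8.2 Counting and Computing the Candidates (Property 1)

**Lemma 10.** *Each cluster occurs in at most $(skb\Delta)^{O(sk)}$ templates. An optimal placement of a template can be computed in time $k^{O(sk)}n^{O(1)}$.*

**Proof.** Order the pins so that the first is labelled with the given cluster, and each later pin shares a node or a joint with an earlier one. The cluster of a later pin is then a neighbor of the cluster of that earlier pin. A pin is specified by the earlier pin, the neighbor, its chain, its node, and its joint. This gives $(skb\Delta)^{O(1)}$ choices for each of at most $sk$ pins. It also gives a way to list the templates.

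To find an optimal placement, enumerate for each node the topology of a Steiner tree on its pins and at most $k-2$ further points. There are $k^{O(sk)}$ combinations. In each combination, the topologies and the joints between pins form a single tree on at most $2sk$ points. We must map these points to $V(G)$, with each pin restricted to its chain. Every term of the objective depends on one point or on two adjacent points. Dynamic programming on the tree solves this problem in $O(skn^2)$ operations. ∎

The same method computes the cost of a link. Since $(skb\Delta)^{O(sk)}=(\log n)^{2^{O(1/\epsilon^2)}}$, inequality (1) shows that $\mathcal C$ is computed in time $f(\epsilon)n^{O(1)}$.

**Proof of Property 1.** Fix a cluster $X$. A pair of ports that crosses $X$ belongs to an ancestor of $X$, so there are $O(hb^2)$ such pairs.

Any other candidate crossing $X$ comes from a template. It contains vertices $u\in X$ and $v\notin X$, and these lie in neighboring clusters $X_1\ni u$ and $X_2\ni v$ of the template. We claim that $X_1$ or $X_2$ belongs to $\mathrm{Near}(e)$ for some $e\in\delta(X)$.

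If one of them contains $X$, then any $e\in\delta(X)$ will do, because a single edge is 0-short. Otherwise $X_1\subset X$ and $X_2\cap X=\emptyset$. Take $e'\in Z(X_1)$ and a path witnessing $X_2\in\mathrm{Near}(e')$. The path meets both $X_1$ and $X_2$, so it contains an edge $e\in\delta(X)$. It then also witnesses $X_2\in\mathrm{Near}(e)$.

Thus the template uses one of $O(bDh^2)$ clusters determined by $X$. Each template contributes $O(sk)$ candidates, and Lemma 10 gives the bound. ∎

The rest of this section proves Property 2. The algorithm does not carry out any of these constructions.

### 8.3 A Plan with Small Overlap

An *arch* is a tree in $G-E(K)$ that has between 2 and $k$ leaves, all in $V(K)$. A vertex of $K$ has at most one incident edge outside $K$. So an arch lies in a single face of $K$, and its path between any two leaves is a chord. We also regard an arch $L$ as the link formed by its leaves. We write $w(L)$ for the weight of the tree, so that $c(L)\le w(L)$.

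Fix one leaf of $L$. By tightness, it is joined to every other leaf by a boundary arc of weight at most $\Lambda w(L)$. The union of these arcs weighs at most $2\Lambda w(L)$. It contains a path that passes through all the leaves and ends at two of them. Fix such a path, and call it the *span* of $L$. The span and a path in $L$ form a cycle, so
$$\rho(u,v)\le(2\Lambda+1)w(L)\quad\text{for all $u,v$ on the span of $L$.} \tag{3}$$

The averaging step in the next lemma is a version of the nesting reduction in [14].

**Lemma 11** (Overlap Lemma). *There is a feasible plan $(Y,\mathcal L)$ whose links are arches, such that $w(Y)+w(\mathcal L)\le(1+\epsilon)^2\mathrm{OPT}$ and each edge lies on at most $p$ spans. Here $w(\mathcal L)=\sum_{L\in\mathcal L}w(L)$.*

**Proof.** Let $H$ be an optimal solution, and put $Y=E(H)\cap E(K)$. We use the theorem of Borchers and Du [6] for $k=2^r$. It states that a Steiner tree can be replaced by trees, each spanning at most $k$ terminals, whose terminal sets form a connected hypergraph on all the terminals. The total weight grows by a factor of at most $1+1/r$.

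Apply this within each component of $H-E(K)$ that has at least two vertices of $K$, with those vertices as terminals. We obtain a feasible plan of arches with $w(Y)+w(\mathcal L)\le(1+\epsilon)\mathrm{OPT}$.

Add to $Y$ every edge that lies on at least $\kappa$ spans. This costs at most $2\Lambda w(\mathcal L)/\kappa\le\epsilon w(\mathcal L)$.

Call an arch *closed* if its span is now contained in $Y$. In each face, keep a minimal family of closed arches whose spans cover the same edges as those of all its closed arches. Discard the other closed arches. The span of a retained closed arch lies on a cycle of the plan's graph. By transitivity, the leaves of each discarded arch are still safely connected, so the plan remains feasible.

Consider an edge $e$ and a face incident to it. At most two retained closed spans of this face contain $e$, since the ones reaching farthest in the two directions cover the others. A non-closed span through $e$ contains the first edge outside $Y$ in one of the two directions, starting from $e$ itself. Each of these two edges lies on fewer than $\kappa$ spans. So the face contributes at most $2\kappa$ spans through $e$. ∎

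### 8.4 Buying Clusters

Take the plan of Lemma 11. The *rank* of an arch is the least $i$ for which its span is $i$-short. Its *cells* are the parts of this $\mathcal P_i$ that contain its leaves. Let $\mathcal X$ consist of the maximal sets among all cells and all singletons. It is a partition of $V(K)$ into clusters. By the definition of $\mathrm{Near}$,
$$X\in\mathrm{Near}(e)\quad\text{whenever an arch has a leaf in $X\in\mathcal X$ and $e$ lies on its span.} \tag{4}$$

Add to $Y$ the set $U$ of all edges of $K$ with both ends in the same member of $\mathcal X$. Cells of rank zero contain no edges. An arch of rank $i\ge1$ has more than $D$ edges of $E_{i-1}$ on its span, so there are at most $p|E_{i-1}|/D$ such arches. Each has at most $k$ cells, and the edges in each cell weigh at most $\tau_i$. By (2),
$$w(U)\le\sum_{i=1}^hk\tau_i\frac{p|E_{i-1}|}{D}\le\frac{6kpbh^2W}{D}\le\frac{\epsilon^2W}{41bp}. \tag{5}$$

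From now on, a *chain* means a chain of a member of $\mathcal X$. These chains partition $V(K)$, and all their edges are in $Y$.

### 8.5 The Forest of Joints

An arch is *internal* if all its leaves lie in one chain, and *external* otherwise. An *object* is an external arch, or an edge of $Y$ between two different chains. An object has a *pin* at each of its leaves or ends. Pins of arches are *movable*. Pins of edges lie at ports, and in joints we identify them with those ports.

Let $\Gamma$ be the bipartite multigraph on the chains and the objects that has one edge for each pin.

Fix a chain $C$ that has a bridge. Divide the pins in $C$ into *groups*, according to the component of $\Gamma-C$ that contains their object. A group, or an internal arch of $C$, has an *interval* that runs from its lowest position to its highest. It *covers* the bridge $e_j$ if this interval contains both $j-1$ and $j$.

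Every bridge $e_j\in R$ of $C$ is covered. To see this, take a path in the plan's graph that joins the ends of $e_j$ and avoids $e_j$. Between two consecutive visits to $C$, it passes from a position below $j$ to a position at least $j$. It does so either through an internal arch or between two pins of one group.

Choose a minimal family of groups and internal arches that covers all bridges of $C$ in $R$. Each chosen interval has positive length, and none contains another. We can therefore order the family so that both ends of the intervals increase. Let $A_1,\dots,A_t$ be the groups of the family, in this order; possibly $t=0$. Let $l_i$ and $r_i$ be a lowest and a highest pin of $A_i$. Let $r_0$ be a port in the first bead, and let $l_{t+1}$ be a port in the last bead. The *itinerary* of $C$ is the sequence
$$r_0,\ l_1,r_1,\ l_2,r_2,\ \dots,\ l_t,r_t,\ l_{t+1},$$
and its *joints* are the pairs $(r_i,l_{i+1})$ for $0\le i\le t$. Each movable pin is in at most one joint. Chains without bridges have no joints.

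An object with a pin in $C$ is an edge of $\delta(C)$ or has such an edge on its span. Hence $t\le(p+1)|\delta(C)|$. The number of joints in one member of $\mathcal X$ is therefore at most
$$8b(p+1)+4b\le20bp. \tag{6}$$

**Lemma 12.** *The gap costs of all joints sum to at most $20bp\,w(U)$ plus the weight of the internal arches.*

**Proof.** Consider a joint $(r_i,l_{i+1})$ of $C$ with $\mathrm{pos}(r_i)<\mathrm{pos}(l_{i+1})$. Let $\mathcal I_i$ consist of the internal arches that come after exactly $i$ groups in the ordered family. A bridge between the two positions is not covered by $A_i$ or an earlier member, nor by $A_{i+1}$ or a later member. So if it is in $R$, it is covered by an arch of $\mathcal I_i$.

It follows that $C$ and $\mathcal I_i$ safely connect $r_i$ and $l_{i+1}$. Thus $g(r_i,l_{i+1})\le w(C)+w(\mathcal I_i)$. The sets $\mathcal I_i$ are disjoint, and (6) bounds the number of times that $w(C)$ is counted. ∎

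**Lemma 13** (Forest Lemma). *The multigraph whose vertices are the external arches, and whose edges are the joints between two movable pins, is a forest of maximum degree at most $k$.*

**Proof.** The degree bound holds because an arch has at most $k$ pins. Suppose that there is a cycle, and let $C$ be a chain that carries one of its joints. Label each arch of the cycle with its component in $\Gamma-C$.

A joint of another chain $C'$ joins arches with the same label, because both are adjacent to $C'$ in $\Gamma$. A joint of $C$ joins the labels of $A_i$ and $A_{i+1}$ for some $i$, and different joints have different $i$. So the cycle gives a closed walk of positive length in the path $A_1A_2\cdots A_t$ that repeats no edge. No such walk exists. ∎

**Cutting the forest.** Root each tree, and classify the non-root arches by their depth modulo $\lambda$. Choose a class of total weight at most $w(\mathcal L)/\lambda$.

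Let $L$ be an arch of this class, let $(x,y)$ be the joint to its parent, and let $C$ be the chain of the joint. Start at the pin of $L$ in this joint, and follow the span of $L$ towards a leaf outside $C$. Let $a$ be the port at which the span first leaves $C$. Insert $a$ between $x$ and $y$ in the itinerary, and replace the joint by the two joints $(x,a)$ and $(a,y)$.

**Lemma 14.** *With $\beta=(2\Lambda+1)w(L)$, we have $g(x,a)+g(a,y)\le g(x,y)+2\beta+w(C)$.*

**Proof.** Assume that $L$ owns $x$; the other case follows by reversing the chain. By (3), $g(x,a)\le\rho(x,a)\le\beta$. There are three cases for $g(a,y)$.

- If $\mathrm{pos}(a)\ge\mathrm{pos}(y)$, then $g(a,y)=0$.
- If $\mathrm{pos}(x)<\mathrm{pos}(y)$, then $g(a,y)\le\rho(a,x)+\rho(x,y)\le\beta+g(x,y)$.
- Otherwise $\mathrm{pos}(a)<\mathrm{pos}(y)\le\mathrm{pos}(x)$. The part of the span from $x$ to $a$ stays in $C$, so it visits the bead of $y$ at some vertex $y'$. Then $g(a,y)\le\rho(a,y')+\rho(y',y)\le\beta+w(C)$. ∎

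After these replacements, each tree has at most $\lambda$ levels, and hence at most $s=k^\lambda$ arches.

Each tree defines a template. Its nodes are its arches. Each pin is labelled with the member of $\mathcal X$ and the chain that contain it. Its joints are all the joints that involve these pins.

It remains to check the neighbor condition. Suppose that an external arch has leaves in $X,X'\in\mathcal X$. Its span leaves a chain of $X$ and a chain of $X'$, so it contains an edge of $Z(X)$ and an edge of $Z(X')$. By (4), $X$ and $X'$ are neighbors.

### 8.6 The Final Plan (Property 2)

For each of these templates, move the pins to the optimal placement fixed in Section 8.1. Keep the edge set $Y$, which includes $U$. Discard the internal arches. Replace each external arch by the link formed by the new locations of its pins. For each joint $(x,y)$ that now has $\mathrm{pos}(x)<\mathrm{pos}(y)$, add the link $\{x,y\}$, called a *filler*.

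Every joint belongs to one of the templates or consists of two ports of one cluster. So all links of the new plan belong to $\mathcal C$.

**Feasibility.** The pins stay in their chains, so $\Gamma$ is unchanged. The chains are connected and contained in $Y$, so paths of $\Gamma$ lift to paths of the new plan's graph. Let $e\in R$.

If $e$ joins two different chains, then these chains are connected in $\Gamma-e$, because the old plan was feasible. So $e$ is not a bridge of the new plan. If $e$ lies in a bead, then it lies on a cycle of $U$.

Otherwise $e$ is a bridge $e_j$ of a chain $C$. The itinerary of $C$ begins in the first bead and ends in the last. Hence it has consecutive entries $u,v$ whose new positions satisfy $\mathrm{pos}(u)<j\le\mathrm{pos}(v)$. If $(u,v)$ is a joint, then a filler joins $u$ and $v$. If not, then $u$ and $v$ are pins of one group, and they are joined through $\Gamma-C$. In both cases a path that uses no edge of $C$ connects the two sides of $e_j$.

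**Bounding the cost.** The original locations of the pins form a placement of each template, and the optimal placements cost no more. Therefore the new links cost at most the weight of the external arches plus the gap costs of all joints before the move. By Lemmas 12 and 14 and by (6), this is at most
$$w(\mathcal L)+\frac{4\Lambda+2}{\lambda}w(\mathcal L)+40bp\,w(U)\le(1+\epsilon)w(\mathcal L)+40bp\,w(U).$$
We add the weight of the edges and use Lemma 11 and (5). The plan costs at most
$$(1+\epsilon)^3\mathrm{OPT}+41bp\,w(U)\le(1+\epsilon)^3\mathrm{OPT}+\epsilon^2W.$$

**Bounding the number of crossings.** Let $X'$ be a cluster. Suppose first that it is a union of members of $\mathcal X$. Then no filler crosses it, and a moved link crosses it only if the original arch did. The span of such an arch contains an edge of $\delta(X')$, so there are at most $bp$ of them.

Otherwise $X'$ is contained in some $X\in\mathcal X$. An external arch with a pin in $X$ has an edge of $Z(X)$ on its span, so there are at most $4bp$ such arches. Cutting the forest at most doubles the number of joints, so by (6) at most $40bp$ fillers lie in $X$.

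In both cases at most $q=44bp$ links cross $X'$. This completes the proof of Theorem 8. ∎

## 9 Dynamic Programming

**Theorem 15** (Dynamic-Programming Theorem). *Given a slab, one can compute in time $f(\epsilon)n^{O(1)}$ a solution of weight at most $(1+\epsilon)^3\mathrm{OPT}+\epsilon^2w(K)$.*

If $w(K)=0$, we return $K$. Otherwise, by Theorem 8, it suffices to find a cheapest feasible plan that uses only links of $\mathcal C$ and has at most $q$ links crossing each cluster. As in [14], we record connectivity by small forests.

### 9.1 Specification of the Table

An *item* is an edge of $K$ or a link of $\mathcal C$. We represent a plan by the bipartite incidence graph of its items and the vertices of $K$. For each edge of $R$, we mark one of its two incidence edges. The plan is feasible exactly when no marked edge is a bridge.

A *partial plan* for a cluster $X$ is a set of items that meet $X$. It must include all edges of $R$ that meet $X$, and each cluster contained in $X$ must be crossed by at most $q$ of its links. Its *terminals* are its items that also have a vertex outside $X$. There are at most $q+b$ terminals. Its *cost* is the total cost of its other items, where the cost of an edge is its weight.

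Take the incidence graph of these items and the vertices of $X$, and reduce it as follows, keeping track of the node that holds each terminal.

1. Contract every edge that is unmarked or lies on a cycle, and delete loops.
2. Reject the partial plan if a node of degree one holds no terminal.
3. Delete isolated nodes that hold no terminal. Suppress nodes of degree two that hold no terminal, replacing their two edges by one marked edge.

Suppose that an arbitrary graph is glued on at the terminals. A rejected partial plan still has a marked bridge. The other operations do not change whether a marked bridge exists: contracting an edge does not affect which other edges are bridges, and two edges in series are either both bridges or both not.

The result is a forest in which every node of degree at most two holds a terminal. It thus has at most $2(q+b)$ nodes. The *signature* of the partial plan consists of the set of terminals, this forest, and the map from terminals to nodes. Partial plans with the same signature are interchangeable. For each cluster and signature, the table stores a cheapest partial plan.

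By Property 1 of Theorem 8, the number of signatures for one cluster is at most
$$\Bigl(1+(\log n)^{2^{O(1/\epsilon^2)}}\Bigr)^{q}\cdot2^b\cdot(q+b)^{O(q+b)}=(\log n)^{2^{O(1/\epsilon^2)}}.$$

### 9.2 Filling in the Table

For a singleton cluster, every item is a terminal, and we enumerate all partial plans.

For a cluster $X$ with children $X_1$ and $X_2$, consider each pair of entries that agree on which items meeting both children are selected. All such items are terminals on both sides, so this can be checked from the signatures. Glue the two forests at their common terminals. The terminals contained in $X$ cease to be terminals, and their cost is added to the costs of the two entries. Discard the pair if more than $q$ links remain as terminals. Otherwise, reduce the glued graph to obtain the signature for $X$.

Every partial plan for $X$ is the union of two agreeing partial plans for its children. By induction, the table is therefore correct. At the root there are no terminals, and a plan avoids rejection exactly when it is feasible.

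There are $O(n)$ clusters, and each requires $(\log n)^{2^{O(1/\epsilon^2)}}$ pairs of entries. By (1), the running time is $f(\epsilon)n^{O(1)}$. Converting the best plan into a solution, as in Section 7.2, proves Theorem 15. ∎

## 10 Proof of Augmentation Theorem

We may assume that $R\ne\emptyset$.

**Step 1: Building the skeleton.** No bridge of $T$ is in $R$. Add a parallel copy of each bridge of $T$ to both $G$ and $T$. This does not change the optimum, because a cycle through an edge of $R$ can use the original edge instead of the copy.

Next, replace every vertex of $G$ by a cycle of at least three edges of weight zero. Attach its incident edges to distinct vertices of this cycle, in the order of the embedding. The new graph is simple and plane, and it has maximum degree at most three. Solutions translate in both directions at no cost, by adding or contracting the new cycles.

Let $K_0$ consist of the enlarged $T$ and the cycles that replace its vertices. It is connected and bridgeless. Since its degrees are at most three, it is 2-connected. Lemma 6 extends it to a skeleton $K$ with tight faces. In terms of the original $T$, we have $w(K)\le18w(T)$.

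**Step 2: Cutting into layers.** Let $m=\lceil1/\epsilon^2\rceil$. Run a breadth-first search in the dual of $K$. An edge has *level* $i$ if it separates faces of depths $i-1$ and $i$. Choose a residue modulo $m$ such that the set $B$ of edges whose levels have this residue satisfies $w(B)\le\epsilon^2w(K)$.

The edges of one level form a cut of the dual, so every vertex has even degree in $B$. By the degree bound, $B$ is a union of vertex-disjoint cycles.

These cycles divide the sphere into regions. For the closure $\Sigma$ of a region, let $G_\Sigma$ and $K_\Sigma$ be the parts of $G$ and $K$ drawn in $\Sigma$. Give the edges of $B$ weight zero in these graphs, and let $R_\Sigma=(R\cap E(G_\Sigma))\setminus B$.

The graph $K_\Sigma$ is a union of facial cycles that are connected through shared edges, so it is 2-connected. Its faces are faces of $K$, which remain tight, and *holes* bounded by cycles of $B$. Holes have no chords in $G_\Sigma$, so they are tight too.

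Each edge outside $B$ belongs to exactly one region. Hence
$$\sum_\Sigma w(K_\Sigma)\le w(K)\qquad\text{and}\qquad\sum_\Sigma\mathrm{OPT}(G_\Sigma,R_\Sigma)\le\mathrm{OPT}(G,R). \tag{7}$$
For the second inequality, restrict an optimal solution to $\Sigma$ and add the boundary cycles. A cycle through an edge of $R_\Sigma$ may leave $\Sigma$, but each excursion stays in one hole and can be rerouted along the boundary of that hole.

**Step 3: Building the hierarchies.** The faces of $K$ in $\Sigma$ have depths in a range $[a,a+m-1]$, where $a$ has the chosen residue. Follow parent pointers from any of these faces. If $a\le0$, we reach the root within $m$ steps without leaving $\Sigma$. If $a>0$, we reach a face of depth $a-1$ within $m$ steps. The faces of depth less than $a$ are connected in the dual, so they all lie in one hole. Finally, every hole is adjacent to a face in $\Sigma$. Thus the dual of $K_\Sigma$ has a spanning tree of depth at most $m+1$.

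The edges outside this dual tree form a spanning tree of $K_\Sigma$. Its fundamental cuts are fundamental cycles of the dual tree, so each has at most $2m+3$ edges. We split the spanning tree recursively, by deleting one edge at a time, so that at most four tree edges leave each piece.

- If at most three tree edges leave a piece, split it into parts with at most $3/4$ of its vertices each.
- If four tree edges leave a piece, split it so that two of these edges are on each side. Three tree edges then leave each part.

Both splits exist because degrees are at most three. The pieces shrink by a constant factor every two levels. Every edge of $K_\Sigma$ that leaves a piece lies in one of at most four fundamental cuts. We obtain a hierarchy with $O(\log n)$ levels and width $b=8m+12$. Each region therefore yields a slab.

**Step 4: Combining the solutions.** Apply Theorem 15 to every slab, and return the union of the results and $B$. An edge of $R\cap B$ lies on a cycle of $B$. Every other edge of $R$ lies on a cycle in the solution for its slab. So the union is a solution, and by (7) its weight is at most
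$$(1+\epsilon)^3\mathrm{OPT}+\epsilon^2w(K)+w(B)\le(1+\epsilon)^3\mathrm{OPT}+36\epsilon^2w(T).$$
There are $O(n)$ slabs, so the total running time is $f(\epsilon)n^{O(1)}$. This proves Theorem 4, and with it Theorems 1 and 2. ∎
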